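# Sparse solutions to weight-decay learning: the worst case for every spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract** Suboptimal solutions to weight-decay learning that use $n$ of the $m$ kernel units are studied. For every spectrum of the Gram matrix, their worst-case accuracy is determined up to three units, with no loss of a multiplicative constant. The upper bound is explicit and improves the estimate of Gnecco and Sanguineti for every kernel and every sample. A matching learning problem is constructed for each spectrum. The results cover Tikhonov and mixed regularization, and coefficient vectors bounded in $\ell_r$ for any $0<r<2$. When the spectral components of the output data are also prescribed, the worst case is determined up to one unit.

**Keywords** Learning from data · Weight decay · Best $n$-term approximation · Volume sampling · Lower bounds

## 1 Introduction

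A kernel model fitted to $m$ input–output pairs usually contains $m$ computational units. Since each unit must be stored and evaluated, one would like to know how many are needed for a given accuracy.

For a positive-definite kernel $K$, a sample $(x_i,y_i)_{i=1}^m$, and $f=\sum_{i=1}^m a_iK(x_i,\cdot)$, consider the functional

$$\Phi(f)\triangleq\frac1m\sum_{i=1}^m\big(f(x_i)-y_i\big)^2+\gamma_T\|f\|_K^2+\gamma_{WD}\|\mathbf a\|_2^2,\qquad \gamma_T,\gamma_{WD}\ge0. \tag{1}$$

The choice $\gamma_T=0$ gives *weight decay* (Krogh and Hertz 1992), and $\gamma_{WD}=0$ gives *Tikhonov's regularization*. Let $\mathbf c$ be the coefficient vector of the minimizer, and let $E_n$ be the increase in the minimum when at most $n$ coefficients may be nonzero. Extending work of Kůrková and Sanguineti (2005), Gnecco and Sanguineti (2009, Theorems 3 and 4) proved that

$$E_n\le b_1\sqrt{\frac{\Delta}{n}}+b_2\frac{\Delta}{n},\qquad \Delta\triangleq\|\mathbf c\|_1^2-\|\mathbf c\|_2^2, \tag{2}$$

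where $b_1$ and $b_2$ involve the largest eigenvalue of the Gram matrix.

Several known techniques give more than (2). For smooth functionals, Maurey's sampling argument (Pisier 1981) yields the order $\|\mathbf c\|_1^2/n$ (Shalev-Shwartz et al. 2010). Faster rates hold for dictionaries of small metric entropy (Makovoz 1996; Siegel and Xu 2022; Li and Siegel 2024). Volume sampling (Deshpande et al. 2006) gives upper bounds in terms of the whole spectrum and the Euclidean norm of the coefficients (Belhadji et al. 2020). Exact worst-case errors over $\ell_r$ balls are known for *orthogonal* dictionaries (Stepanets 2001; Gao 2010; Nguyen and Nguyen 2021), which correspond to diagonal Gram matrices. To our knowledge, the worst case over all Gram matrices with a given spectrum has not been determined.

Here we determine it up to a bounded number of units. Let $\lambda_1\ge\dots\ge\lambda_m>0$ be the eigenvalues of the Gram matrix, and set

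$$h_j\triangleq\frac{\lambda_j^2}{m}+\gamma_T\lambda_j+\gamma_{WD},\qquad S_N\triangleq\sum_{j=1}^Nh_j^{-1/2}. \tag{3}$$

For $1\le k<m$, let $\rho_k$ be given by

$$\frac1{\rho_k}=\min\left\{\frac{S_N^2}{N-k}-\sum_{j=1}^N\Big(\frac1{h_j}-\frac1{h_1}\Big)\;:\;k<N\le m,\ \ N-k\le S_N\sqrt{h_N}\right\}. \tag{4}$$

Denote by $C_n^*$ the smallest constant such that $E_n\le C_n^*\Delta$ for all kernels and samples with this spectrum. Our main result, Theorem 1, implies

$$\rho_{n+1}\le C_n^*\le\rho_{n-2}\qquad(3\le n\le m-2). \tag{5}$$

No assumption is made on the decay of the eigenvalues. Thus no estimate in terms of the spectrum and $\Delta$ can save more than three units over ours. For power-law spectra, (5) gives the exact asymptotic constant and shows that orthogonal dictionaries are not the worst ones.

The upper bound uses volume sampling with weights obtained by thresholding the coefficients. A majorization inequality then reduces the choice of the eigenvectors to a scalar allocation problem. For the lower bound, the optimality conditions of that same problem are used to build a rank-one perturbation of a diagonal matrix.

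Section 2 collects notation and known tools, and Sect. 3 studies the allocation problem. The main theorem is proved in Sect. 4 and compared with earlier estimates in Sect. 5. Sections 6 and 7 consider additional information on the output data and on the size of the kernel, respectively. Section 8 discusses what remains open.

## 2 Preliminaries

The parameters $\gamma_T,\gamma_{WD}\ge0$ are fixed throughout. A *learning problem* consists of a nonempty set $X$, a positive-definite kernel $K$ on $X$, distinct points $x_1,\dots,x_m\in X$, and a vector $\mathbf y\in\mathbb R^m$. Its Gram matrix $\mathcal K\triangleq(K(x_i,x_j))_{i,j}$ is positive definite. The eigenvalues $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_m)$ of $\mathcal K$ form the *spectrum* of the problem. Eigenvalues are always listed in nonincreasing order.

We write $\|\cdot\|_K$ for the norm of the reproducing kernel Hilbert space, $K_x\triangleq K(x,\cdot)$, and $s_K^2\triangleq\sup_xK(x,x)$. A vector is *$n$-sparse* if it has at most $n$ nonzero entries, and $\operatorname{span}_nG_{K_{\mathbf x}}$ is the set of functions $\sum_ia_iK_{x_i}$ with $n$-sparse $\mathbf a$. So

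$$E_n\triangleq\min_{\operatorname{span}_nG_{K_{\mathbf x}}}\Phi-\min_{\operatorname{span}_mG_{K_{\mathbf x}}}\Phi.$$

The identity matrix is $\mathcal I$, and $A\preceq B$ means that $B-A$ is positive semidefinite. For a positive-definite matrix $H$ and $\mathbf c\in\mathbb R^m$, let

$$\sigma_n(H,\mathbf c)\triangleq\min\{(\mathbf c-\mathbf a)^\top H(\mathbf c-\mathbf a):\mathbf a\text{ is $n$-sparse}\}.$$

The first proposition reduces the learning problem to the study of $\sigma_n$.

**Proposition 1** *Let $\lambda_1\ge\dots\ge\lambda_m>0$, and let $h_1\ge\dots\ge h_m$ be given by (3).*

(i) *For a learning problem with spectrum $\boldsymbol\lambda$, let $H\triangleq\mathcal K^2/m+\gamma_T\mathcal K+\gamma_{WD}\mathcal I$. Then $\Phi$ has the unique minimizer $f^\circ=\sum_ic_iK_{x_i}$, where $\mathbf c=H^{-1}\mathcal K\mathbf y/m$, and*

$$\Phi\Big(\sum_ia_iK_{x_i}\Big)-\Phi(f^\circ)=(\mathbf c-\mathbf a)^\top H(\mathbf c-\mathbf a). \tag{6}$$

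*In particular, $E_n=\sigma_n(H,\mathbf c)$.*

(ii) *Every symmetric matrix $H$ with eigenvalues $h_1,\dots,h_m$, together with any $\mathbf c\in\mathbb R^m$, arises in this way.*

(iii) *For every such pair and $1\le n<m$, one has $\sigma_n(H,\mathbf c)\le h_1\Delta/(2n)$. Moreover, there is a vector $\mathbf c'$ with $\|\mathbf c'\|_1^2\le\Delta$ and $\sigma_n(H,\mathbf c)\le\sigma_{n-1}(H,\mathbf c')$.*

*Proof* (i) The functional equals $\mathbf a^\top H\mathbf a-2\mathbf a^\top\mathcal K\mathbf y/m+\|\mathbf y\|_2^2/m$. Complete the square.

(ii) Write $H=U\operatorname{diag}(h_j)U^\top$ with $U$ orthogonal. The matrix $\mathcal K=U\operatorname{diag}(\lambda_j)U^\top$ defines a positive-definite kernel on a set of $m$ points. Take $\mathbf y=m\mathcal K^{-1}H\mathbf c$.

(iii) Relabel the coordinates so that $|c_1|\ge\dots\ge|c_m|$. Then $\Delta=2\sum_{i<j}|c_i||c_j|\ge2n\sum_{j>n}c_j^2$, so keeping the first $n$ entries proves the first claim. Let $\mathbf c'$ be $\mathbf c$ with $c_1$ replaced by zero. Since $\|\mathbf c\|_2^2\le|c_1|\|\mathbf c\|_1$, we have $\Delta\ge\|\mathbf c\|_1\|\mathbf c'\|_1\ge\|\mathbf c'\|_1^2$. Restoring $c_1$ costs at most one nonzero entry. □

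We use three classical facts about symmetric matrices (Bhatia 1997, Chap. III).

- *Interlacing.* The $j$th eigenvalue of a principal submatrix of $A$ is at most $\lambda_j(A)$. Also, $\lambda_{j+1}(A+\mathbf v\mathbf v^\top)\le\lambda_j(A)$.
- *Monotonicity.* If $A\preceq B$, then $\lambda_j(A)\le\lambda_j(B)$ for all $j$. Conversely, if $\beta_1\ge\dots\ge\beta_m$ and $\lambda_j(A)\le\beta_j$ for all $j$, then some $B\succeq A$ has eigenvalues $\beta_j$. It suffices to keep the eigenvectors of $A$.
- *The Gel'fand–Naimark theorem* (Bhatia 1997, Theorem III.4.5). For positive-definite $A$ and $D$, the vector with entries $\log\lambda_j(D^{1/2}AD^{1/2})-\log\lambda_j(A)$ is majorized by the vector with entries $\log\lambda_j(D)$. Hence, whenever $x\mapsto\psi(e^x)$ is convex,

$$\sum_j\psi\left(\frac{\lambda_j(D^{1/2}AD^{1/2})}{\lambda_j(A)}\right)\le\sum_j\psi(\lambda_j(D)). \tag{7}$$

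Let $e_k(\mathbf t)$ be the $k$th elementary symmetric polynomial of $\mathbf t$, and let $\mathbf t^{(j)}$ be $\mathbf t$ without its $j$th entry. For a symmetric matrix $Y$ with eigenvalues $\xi_j$ and orthonormal eigenvectors $\mathbf u_j$, set $e_k(Y)\triangleq e_k(\boldsymbol\xi)$. Comparing coefficients of $x$ in $\det(x\mathcal I+Y+\tau\mathbf v\mathbf v^\top)$ gives

$$e_{k+1}(Y+\tau\mathbf v\mathbf v^\top)=e_{k+1}(\boldsymbol\xi)+\tau\sum_j(\mathbf u_j^\top\mathbf v)^2e_k(\boldsymbol\xi^{(j)}). \tag{8}$$

Finally, let $\varphi(t)\triangleq t/(1+t)$.

The following is a form of the theorem of Darroch (1964) on the mode of a sum of independent Bernoulli variables; see also Samuels (1965). We include a short proof.

**Proposition 2** *Let $\mathbf t$ have nonnegative entries and let $k\ge0$ be an integer. If $\sum_i\varphi(t_i)\le k$, then $e_{k+1}(\mathbf t)\le e_k(\mathbf t)$.*

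*Proof* The case $k=0$ is trivial. Let $k\ge1$ and suppose $e_{k+1}(\mathbf t)>e_k(\mathbf t)$, so that $\mathbf t\ne0$. Recall that $e_l(\mathbf t)=e_l(\mathbf t^{(i)})+t_ie_{l-1}(\mathbf t^{(i)})$.

By Newton's inequalities, $l\mapsto e_l(\mathbf t^{(i)})$ is log-concave, and it has no internal zeros. So $e_k(\mathbf t^{(i)})\le e_{k-1}(\mathbf t^{(i)})$ would imply $e_{k+1}(\mathbf t^{(i)})\le e_k(\mathbf t^{(i)})$, and then $e_{k+1}(\mathbf t)\le e_k(\mathbf t)$. Therefore $e_k(\mathbf t)>(1+t_i)e_{k-1}(\mathbf t^{(i)})$ for every $i$. It follows that

$$k\,e_k(\mathbf t)=\sum_it_ie_{k-1}(\mathbf t^{(i)})<e_k(\mathbf t)\sum_i\varphi(t_i),$$

contrary to the hypothesis. □

Part (i) of the next proposition is the finite version of the volume-sampling formula of Belhadji et al. (2020, Theorem 4). Part (ii) is a fixed-size counterpart of identities for determinantal samples of random size (Mutný et al. 2020; Dereziński et al. 2020).

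**Proposition 3** *Let $H$ be positive definite, $D$ diagonal and nonnegative, $\mathbf c\in\mathbb R^m$, and $n\ge1$. Let $Y\triangleq H^{1/2}DH^{1/2}$ have eigenvalues $\xi_j$ and orthonormal eigenvectors $\mathbf u_j$, and let $\mathbf v\triangleq H^{1/2}\mathbf c$.*

(i) *If $\operatorname{rank}D\ge n$, then*

$$\sigma_n(H,\mathbf c)\le\sum_j(\mathbf u_j^\top\mathbf v)^2\frac{e_n(\boldsymbol\xi^{(j)})}{e_n(\boldsymbol\xi)}. \tag{9}$$

(ii) *If $\sum_j\varphi(\xi_j)\le n-1$, then $\sigma_n(H,\mathbf c)\le\mathbf c^\top(H^{-1}+D)^{-1}\mathbf c$.*

*Proof* (i) Let $\mathbf w_i$ be the columns of $H^{1/2}D^{1/2}$, so that $Y=\sum_i\mathbf w_i\mathbf w_i^\top$. For a set $S$ of $n$ indices, let $\pi_S$ be the Gram determinant of $(\mathbf w_i)_{i\in S}$, and let $\ell_S$ be the squared distance from $\mathbf v$ to their span. Then $\ell_S\ge\sigma_n(H,\mathbf c)$. The Cauchy–Binet formula gives

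$$e_n(Y)=\sum_S\pi_S>0,\qquad e_{n+1}(Y+\mathbf v\mathbf v^\top)-e_{n+1}(Y)=\sum_S\pi_S\ell_S.$$

By (8), the right-hand side of (9) is the mean of $\ell_S$ with weights $\pi_S$.

(ii) The claimed bound equals $\mathbf v^\top(\mathcal I+Y)^{-1}\mathbf v$. This is at least the squared distance from $\mathbf v$ to the range of $Y$, which settles the case $\operatorname{rank}D<n$. Otherwise, Proposition 2 gives $e_n(\boldsymbol\xi^{(j)})\le e_{n-1}(\boldsymbol\xi^{(j)})$. Hence $e_n(\boldsymbol\xi)\ge(1+\xi_j)e_n(\boldsymbol\xi^{(j)})$, and (i) applies. □

## 3 A spectral allocation problem

Fix $h_1\ge\dots\ge h_m>0$ and $0<r<2$, and let $q\triangleq r/(2-r)$. For an integer $0\le k<m$, define

$$T_k\triangleq\min\left\{\sum_{j=1}^N\Big(\frac1{h_1}+t_j\Big)^q:\ 1\le N\le m,\ \ \mathbf t\in[0,\infty)^N,\ \ \sum_{j=1}^N\varphi(h_jt_j)=k\right\} \tag{10}$$

and

$$\rho_k^{(r)}\triangleq T_k^{-1/q},\qquad \rho_k\triangleq\rho_k^{(1)}.$$

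This is a problem of water-filling type, with a fixed charge for each eigenvalue used. The feasible set is nonempty exactly for $N>k$. It is closed and the cost is coercive, so the minimum exists. In particular, $\rho_0^{(r)}=h_1$.

The next proposition gives the optimality conditions and solves (10) for $r=1$.

**Proposition 4** *Let $1\le k<m$.*

(i) *If $(N,\mathbf t)$ is optimal in (10), then there is $\kappa>0$ such that*

$$\Big(\frac1{h_1}+t_j\Big)^{q-1}\frac{(1+h_jt_j)^2}{h_j}=\kappa,\qquad j=1,\dots,N. \tag{11}$$

(ii) *The number $\rho_k$ is given by (4).*

(iii) *One has*

$$\rho_k\le\min\left\{\frac{h_1}{4k},\ \Big(\sum_{j=1}^k\frac1{h_j}\Big)^{-1}\right\}.$$

*Proof* (i) Suppose $t_l=0$. Delete this entry and, for $j>l$, put $h_jt_j/h_{j-1}\le t_j$ in position $j-1$. The constraint is preserved and the cost strictly decreases. So all $t_j$ are positive. The gradient of the constraint does not vanish, and (11) is the Lagrange condition.

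(ii) For $q=1$, Eq. (11) reads $1+h_jt_j=\sqrt{\kappa h_j}$. The constraint is $\sum_{j\le N}(1+h_jt_j)^{-1}=N-k$, so $\sqrt\kappa=S_N/(N-k)$. For any $N>k$, these formulas define a feasible point exactly when $N-k\le S_N\sqrt{h_N}$. Its cost is the expression in (4). By (i), an optimal point is of this form.

(iii) Let $(N,\mathbf t)$ be optimal for $q=1$. By the Cauchy–Schwarz inequality,

$$T_k\ge\frac1{h_1}\sum_{j\le N}(1+h_jt_j)\ge\frac{N^2}{h_1(N-k)}\ge\frac{4k}{h_1}.$$

Next, the numbers $p_j=\varphi(h_jt_j)$ lie in $[0,1]$ and sum to $k$, and $t_j\ge p_j/h_j$. Since $1/h_j$ is nondecreasing, $T_k\ge\sum_jp_j/h_j\ge\sum_{j\le k}1/h_j$. □

## 4 Worst-case accuracy of suboptimal solutions

We first show that (10) controls every matrix with the prescribed eigenvalues. Note that $1-2/r=-1/q$.

**Proposition 5** *Let $H$ be symmetric with eigenvalues $h_1\ge\dots\ge h_m>0$. For $0<r<2$, $1\le n\le m$, and every $\mathbf c\in\mathbb R^m$,*

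$$\sigma_n(H,\mathbf c)\le\rho^{(r)}_{n-1}\|\mathbf c\|_r^2.$$

*Proof* By homogeneity, we may assume $\|\mathbf c\|_r^r=T_{n-1}$. The claim then becomes $\sigma_n(H,\mathbf c)\le T_{n-1}$. Let $D$ be diagonal with entries

$$d_i\triangleq\max\{|c_i|^{2-r}-1/h_1,\ 0\},$$

and set $J\triangleq\{i:d_i>0\}$ and $N\triangleq|J|$. Denote by $H_J$ and $D_J$ the principal submatrices on $J$. The nonzero eigenvalues $\xi_1\ge\dots\ge\xi_N$ of $H^{1/2}DH^{1/2}$ are the eigenvalues of $D_J^{1/2}H_JD_J^{1/2}$. We claim that

$$\sum_{j=1}^N\varphi(\xi_j)\le n-1. \tag{12}$$

This is clear for $N=0$. Otherwise, let $t_j\triangleq\xi_j/h_j>0$ and $\psi(t)\triangleq(1/h_1+t)^q$. The function $\psi$ is increasing, and $x\mapsto\psi(e^x)$ is convex because its logarithm is convex. Interlacing gives $t_j\le\xi_j/\lambda_j(H_J)$. So, by (7),

$$\sum_{j=1}^N\psi(t_j)\le\sum_{i\in J}\psi(d_i)=\sum_{i\in J}|c_i|^r\le T_{n-1}.$$

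If (12) failed, multiplying $\mathbf t$ by a suitable factor in $[0,1)$ would give a feasible point of (10), for $k=n-1$, with cost strictly below $T_{n-1}$. This proves (12).

Now apply Proposition 3 (ii). Since $H^{-1}\succeq\mathcal I/h_1$ and $1/h_1+d_i\ge|c_i|^{2-r}$,

$$\sigma_n(H,\mathbf c)\le\mathbf c^\top(H^{-1}+D)^{-1}\mathbf c\le\sum_i\frac{c_i^2}{1/h_1+d_i}\le\sum_i|c_i|^r=T_{n-1}.\qquad\square$$

The next proposition turns a solution of (10) into a hard instance. The largest eigenvalue is used to couple the coordinates, and each of $h_2,\dots,h_N$ is assigned to one coordinate. Rank-one perturbations of the identity are standard hard instances for column selection (Deshpande et al. 2006). Here both the diagonal part and the perturbation are fitted to the spectrum through (11).

**Proposition 6** *Let $h_1\ge\dots\ge h_m>0$, $0<r<2$, and $1\le n\le m-2$. There exist a symmetric matrix $H$ with these eigenvalues and a vector $\mathbf c\ne0$ such that*

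$$\sigma_n(H,\mathbf c)\ge\rho^{(r)}_{n+1}\|\mathbf c\|_r^2.$$

*Proof* Let $(N,\mathbf t)$ be optimal in (10) for $k=n+1$, and let $J\triangleq\{2,\dots,N\}$. As $\varphi(h_1t_1)<1$, we have $\sum_{j\in J}\varphi(h_jt_j)>n$. Equivalently,

$$|J|-n>\sum_{j\in J}\frac1{1+h_jt_j}. \tag{13}$$

For $j\in J$, define

$$\delta_j\triangleq\frac1{h_1}+t_j,\quad \alpha_j\triangleq\frac1{h_j}-\frac1{h_1},\quad u_j\triangleq\delta_j^{(q-1)/2},\quad c_j\triangleq\delta_ju_j,\quad v_j\triangleq(h_1-h_j)u_j.$$

Set $c_j=v_j=0$ for $j\notin J$. Since $r(q+1)/2=q$,

$$0<\|\mathbf c\|_r^r=\sum_{j\in J}\delta_j^q\le T_{n+1}. \tag{14}$$

Let $\Gamma$ be the $m\times m$ diagonal matrix with entries $h_j$ on $J$ and zero elsewhere. Put

$$\beta\triangleq\sum_{j\in J}(h_1-h_j)u_j^2,\qquad H_0\triangleq\Gamma+\frac{\mathbf v\mathbf v^\top}{\beta}.$$

If $\beta=0$, then $\mathbf v=0$, and all quotients by $\beta$ are read as zero.

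The Cauchy–Schwarz inequality gives $(\mathbf v^\top\mathbf w)^2/\beta\le\sum_{j\in J}(h_1-h_j)w_j^2$ for every $\mathbf w$. Thus $\lambda_1(H_0)\le h_1$. For $j\ge2$, interlacing gives $\lambda_j(H_0)\le\lambda_{j-1}(\Gamma)\le h_j$. So some $H\succeq H_0$ has exactly the eigenvalues $h_1,\dots,h_m$.

Let $\mathbf a$ be $n$-sparse and $\mathbf w\triangleq\mathbf c-\mathbf a$. We have $(\mathbf v^\top\mathbf w)^2/\beta\ge2\mathbf v^\top\mathbf w/h_1-\beta/h_1^2$. Together with the identities

$$\frac{v_j}{h_1}=h_j\alpha_ju_j,\qquad h_j\alpha_j^2+\frac{h_1-h_j}{h_1^2}=\alpha_j,$$

this yields

$$\mathbf w^\top H\mathbf w\ge\mathbf w^\top H_0\mathbf w\ge\sum_{j\in J}h_j(w_j+\alpha_ju_j)^2-\sum_{j\in J}\alpha_ju_j^2. \tag{15}$$

At least $|J|-n$ indices $j\in J$ have $a_j=0$. For each of them, (11) gives

$$h_j(w_j+\alpha_ju_j)^2=h_ju_j^2\Big(t_j+\frac1{h_j}\Big)^2=\kappa.$$

By (13), (15), and (11) again,

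$$\mathbf w^\top H\mathbf w\ge\sum_{j\in J}\Big(\frac{\kappa}{1+h_jt_j}-\alpha_ju_j^2\Big)=\sum_{j\in J}u_j^2\Big(\frac1{h_j}+t_j-\alpha_j\Big)=\sum_{j\in J}\delta_j^q.$$

Finally, (14) gives $\sigma_n(H,\mathbf c)/\|\mathbf c\|_r^2\ge(\|\mathbf c\|_r^r)^{-1/q}\ge T_{n+1}^{-1/q}$. □

We can now state the main result. We use the convention $\rho_{-1}\triangleq+\infty$.

**Theorem 1** *Let $\lambda_1\ge\dots\ge\lambda_m>0$, $\gamma_T,\gamma_{WD}\ge0$, $0<r<2$, and $1\le n<m$. Let $h_j$ be given by (3) and $\rho_k^{(r)}$ be as in Sect. 3, and set*

$$C_n\triangleq\min\Big\{\rho_{n-2},\frac{h_1}{2n}\Big\},\qquad L\triangleq\max_j\frac{\lambda_j}{h_j}.$$

(i) *Every learning problem with spectrum $\boldsymbol\lambda$ satisfies*

$$E_n\le C_n\Delta\qquad\text{and}\qquad E_n\le\rho_{n-1}^{(r)}\|\mathbf c\|_r^2.$$

(ii) *In every such problem, if $\varepsilon_n\ge0$ and $f_n\in\operatorname{span}_nG_{K_{\mathbf x}}$ minimizes $\Phi$ over this set to within $\varepsilon_n$, then*

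$$\|f_n-f^\circ\|_K^2\le L\,(C_n\Delta+\varepsilon_n).$$

(iii) *If $n\le m-2$, then some learning problem with spectrum $\boldsymbol\lambda$ satisfies*

$$E_n\ge\rho_{n+1}^{(r)}\|\mathbf c\|_r^2>0.$$

*For $r=1$, this problem satisfies $E_n\ge\rho_{n+1}\Delta>0$.*

*Proof* (i) The second estimate follows from Propositions 1 (i) and 5. Proposition 1 (iii) gives $E_n\le h_1\Delta/(2n)$. For $n\ge2$, it also gives, together with Proposition 5 for $r=1$,

$$E_n\le\sigma_{n-1}(H,\mathbf c')\le\rho_{n-2}\|\mathbf c'\|_1^2\le\rho_{n-2}\Delta.$$

(ii) Since $\mathcal K\preceq LH$, Eq. (6) gives $\|f_n-f^\circ\|_K^2\le L(\Phi(f_n)-\Phi(f^\circ))\le L(E_n+\varepsilon_n)$.

(iii) Combine Propositions 6 and 1 (ii), and note that $\Delta\le\|\mathbf c\|_1^2$. As $E_n>0$, the vector $\mathbf c$ has at least two nonzero entries, so $\Delta>0$. □

Parts (i) and (iii) prove (5). They can also be read as a count of units. Put $\rho_k\triangleq0$ for $k\ge m$, and for $\varepsilon>0$ let $k(\varepsilon)$ be the least $k$ with $\rho_k\le\varepsilon$. Let $n(\varepsilon)$ be the least positive number of units that guarantees $E_n\le\varepsilon\Delta$ for all problems with spectrum $\boldsymbol\lambda$. Then

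$$k(\varepsilon)-1\le n(\varepsilon)\le k(\varepsilon)+2.$$

Propositions 5 and 6 concern arbitrary positive-definite matrices. They therefore also determine, up to two terms, the worst-case error of best $n$-term approximation over an $\ell_r$ ball for linearly independent dictionaries with a given Gram spectrum.

Once $\mathbf c$ is known, units that achieve (i) can be selected deterministically by the method of conditional expectations, as in Deshpande and Rademacher (2010). If $\operatorname{rank}D<n$ in Proposition 3, take the support of $D$. Otherwise, suppose that a set $A$ of indices has been chosen. The weighted mean of $\ell_S$ over $S\supseteq A$ is given by the right-hand side of (9), with $n-|A|$ in place of $n$, after projecting all vectors orthogonally to $(\mathbf w_i)_{i\in A}$. This mean is a convex combination of the means for those sets $A\cup\{i\}$ that have positive total weight. So one can add an index without increasing it. The whole selection requires $O(nm)$ symmetric eigenvalue computations of order $m$.

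## 5 Comparison with earlier estimates

Gnecco and Sanguineti (2009) treat two cases:

- For $\gamma_T=0$ and $\gamma_{WD}=\gamma$, they obtain (2) with $b_2=\lambda_1s_K^2+\gamma$. Their bound on $\|f_n-f^\circ\|_K^2$ has the factor $\lambda_1/\gamma$ in place of $L$.
- For $\gamma_T=\gamma_{WD}=\gamma/2$, they obtain $b_2=\lambda_1s_K^2+\frac\gamma2(\lambda_1+1)$ and the factor $2\lambda_1/(\gamma(\lambda_m+1))$.

Since $\lambda_1\le\operatorname{tr}\mathcal K\le ms_K^2$, in both cases $h_1\le b_2$. Also, $L$ is at most the respective factor. So $C_n\Delta$ is at most half of the second term of (2), and Theorem 1 improves both parts of both of their theorems.

The removal of the term in $n^{-1/2}$ already follows from the known estimates for smooth functionals. The further gain comes from the spectrum. By Proposition 4 (iii), $(n-2)C_n$ is at most the harmonic mean of $h_1,\dots,h_{n-2}$, which may be arbitrarily smaller than $h_1$.

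For power-law spectra, the shift of three units has no effect on the leading constant.

**Proposition 7** *Fix $\alpha>0$ and suppose $h_j=h_1j^{-\alpha}$ for $j\le m$, where $h_1$ may depend on $m$. As $n\to\infty$ and $m/n\to\infty$,*

$$C_n^*=(1+o(1))\,(\alpha+1)\Big(\frac{\alpha}{\alpha+2}\Big)^{\alpha}\frac{h_1}{n^{\alpha+1}}. \tag{16}$$

*Proof* By (5), it suffices to estimate $\rho_k$. By homogeneity, take $h_1=1$. Then $S_N=2N^{1+\alpha/2}/(\alpha+2)+O(N^{\alpha/2})$. Writing $N=xk$, the admissible range in (4) is $1<x\le x_0+O(1/k)$, where $x_0=(\alpha+2)/\alpha$. Uniformly on this range, the expression in (4) divided by $k^{\alpha+1}$ is $(1+o(1))F_1(x)-F_2(x)+o(1)$, where

$$F_1(x)=\frac{4x^{\alpha+2}}{(\alpha+2)^2(x-1)},\qquad F_2(x)=\frac{x^{\alpha+1}}{\alpha+1}.$$

Now

$$(F_1-F_2)'(x)=-x^\alpha\Big(1-\frac{2x}{(\alpha+2)(x-1)}\Big)^2\le0.$$

So the minimum tends to $(F_1-F_2)(x_0)=x_0^\alpha/(\alpha+1)$. □

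By Theorem 1, Eq. (16) also holds for the best constant with $\|\mathbf c\|_1^2$ in place of $\Delta$. For *diagonal* $H$, that constant is $\max_{N>n}(N-n)/S_N^2$ (Stepanets 2001; Gao 2010). For the same spectrum, this is asymptotic to

$$\frac{\alpha+1}{4}\Big(\frac{\alpha+1}{\alpha+2}\Big)^\alpha\frac{h_1}{n^{\alpha+1}}.$$

The value (16) is larger by the factor $4(\alpha/(\alpha+1))^\alpha\in(4/e,4)$. Hence the formula for orthogonal dictionaries is not a valid upper bound in general, and the coupling in Proposition 6 is needed.

Entropy estimates use the geometry of an individual dictionary and may be smaller on a particular problem. By Theorem 1 (iii), however, no bound deduced from them in terms of the spectrum and $\Delta$ can fall below $\rho_{n+1}\Delta$.

## 6 Comparison with a larger weight-decay parameter

We now prescribe the spectral components of $\mathbf y$ as well. For an orthogonal matrix $U$, the problem with Gram matrix $U\mathcal KU^\top$ and outputs $U\mathbf y$ has the same spectrum, the same spectral components of the outputs, and the same unrestricted minimum of $\Phi$. The worst case over these problems is

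$$\bar E_n\triangleq\max_U\sigma_n(UHU^\top,U\mathbf c).$$

The lower bound uses matrices whose quadratic form is nonnegative on $n$-sparse vectors. Blekherman et al. (2022) studied the eigenvalues of such *locally positive semidefinite* matrices. The matrix $G_0$ below is a diagonal rescaling of their basic example, with a real parameter. The spectra of such rescalings are examined further in arXiv:2612.26932.

**Proposition 8** *Let $H$ be positive definite with eigenvalues $h_j$, and let $0<V<\mathbf c^\top H\mathbf c$. Set*

$$\mathbf b\triangleq H\mathbf c,\qquad\theta\triangleq\mathbf c^\top H\mathbf c-V,\qquad G\triangleq H-\mathbf b\mathbf b^\top/\theta.$$

*Then $G$ has eigenvalues $g_1\ge\dots\ge g_{m-1}>0>-\mu$, with $g_j\ge h_{j+1}$. If $\sum_{j<m}\varphi(g_j/\mu)\ge n$, then $\sigma_n(UHU^\top,U\mathbf c)\ge V$ for some orthogonal $U$.*

*Proof* The first claim follows from interlacing and from $\mathbf c^\top G\mathbf c<0$. Let

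$$\nu\triangleq\sum_{j<m}\varphi(g_j/\mu),\qquad\Gamma\triangleq\operatorname{diag}(g_1,\dots,g_{m-1},0),\qquad\mathbf v\triangleq(\sqrt{g_1},\dots,\sqrt{g_{m-1}},0)^\top,$$

and $G_0\triangleq\Gamma-\mathbf v\mathbf v^\top/\nu$. For $n$-sparse $\mathbf a$, the Cauchy–Schwarz inequality gives $(\mathbf v^\top\mathbf a)^2\le n\,\mathbf a^\top\Gamma\mathbf a$. Since $\nu\ge n$, we get $\mathbf a^\top G_0\mathbf a\ge0$.

The vector $(\Gamma+\mu\mathcal I)^{-1}\mathbf v$ is an eigenvector of $G_0$ with eigenvalue $-\mu$, and $G_0\preceq\Gamma$. Thus $\lambda_j(G_0)\le\lambda_j(G)$ for all $j$, and $UGU^\top\succeq G_0$ for some orthogonal $U$.

Let $\mathbf a$ be $n$-sparse and $\tau\triangleq\mathbf a^\top U\mathbf b$. Then $\mathbf a^\top UHU^\top\mathbf a\ge\tau^2/\theta$, and so

$$(U\mathbf c-\mathbf a)^\top UHU^\top(U\mathbf c-\mathbf a)\ge\mathbf c^\top H\mathbf c-2\tau+\frac{\tau^2}{\theta}\ge\mathbf c^\top H\mathbf c-\theta=V.\qquad\square$$

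Let $\mathbf u_j$ be orthonormal eigenvectors of $\mathcal K$ for the eigenvalues $\lambda_j$. For $1\le k\le m$ and $\mu>0$, define

$$V_k\triangleq\sum_jh_j(\mathbf u_j^\top\mathbf c)^2\frac{e_k(\mathbf h^{(j)})}{e_k(\mathbf h)},\qquad d(\mu)\triangleq\sum_j\frac{h_j}{h_j+\mu}.$$

Let $R(\mu)$ be the increase in the unrestricted minimum of $\Phi$ when $\gamma_{WD}$ is replaced by $\gamma_{WD}+\mu$. By (6), $R(\mu)=\mathbf c^\top(H^{-1}+\mathcal I/\mu)^{-1}\mathbf c$.

The upper bound in part (i) of the next theorem is that of Belhadji et al. (2020). The lower bound shows that, in the worst case, choosing the units with full knowledge of $\mathbf y$ saves at most one unit over volume sampling.

**Theorem 2** *Consider any learning problem, and let $1\le n<m$ and $\mu>0$.*

(i) $V_{n+1}\le\bar E_n\le V_n$.

(ii) *If $n\ge d(\mu)+1$, then $\bar E_n\le R(\mu)$. If $n\le d(\mu)-1$, then $\bar E_n\ge R(\mu)$.*

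*Proof* The upper bounds are Proposition 3 (i) with $D=\mathcal I$ and Proposition 3 (ii) with $D=\mathcal I/\mu$. Both are invariant under $U$. For the lower bounds, we may assume $\mathbf c\ne0$.

(i) Since $V_m=0$, let $n\le m-2$. Take $V=V_{n+1}\in(0,\mathbf c^\top H\mathbf c)$ in Proposition 8. Then

$$\theta=\sum_j(\mathbf u_j^\top\mathbf b)^2\frac{e_n(\mathbf h^{(j)})}{e_{n+1}(\mathbf h)},$$

so $e_{n+1}(G)=0$ by (8). Denote the negative eigenvalue of $G$ by $-\mu_0$, and let $\mathbf g=(g_1,\dots,g_{m-1})$. Then $e_{n+1}(\mathbf g)=\mu_0e_n(\mathbf g)>0$. For $0<\mu'<\mu_0$ we get $e_{n+1}(\mathbf g/\mu')>e_n(\mathbf g/\mu')$, and Proposition 2 gives $\sum_j\varphi(g_j/\mu')>n$. Letting $\mu'\to\mu_0$ verifies the hypothesis of Proposition 8.

(ii) Take $V=R(\mu)$. Then $\theta=\mathbf b^\top(H+\mu\mathcal I)^{-1}\mathbf b$, so $(H+\mu\mathcal I)^{-1}\mathbf b$ is an eigenvector of $G$ with eigenvalue $-\mu$. Since $g_j\ge h_{j+1}$, we have $\sum_{j<m}\varphi(g_j/\mu)\ge d(\mu)-1\ge n$, and Proposition 8 applies. □

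Thus, in the worst case and up to one unit, keeping $d(\mu)$ units costs as much as raising the weight-decay parameter by $\mu$.

## 7 Kernels with a prescribed bound

The Gram matrices built in Sect. 4 may have large diagonal entries. When $s_K^2$ is much smaller than $\lambda_1$, this information gives a better estimate. For $s>0$, let

$$\eta_j\triangleq\gamma_{WD}+\Big(\frac{\lambda_j}m+\gamma_T\Big)\min\{\lambda_j,s^2\},\qquad\omega_k\triangleq\Big(\sum_{j=1}^k\frac1{\eta_j}\Big)^{-1}.$$

The next theorem describes the worst case under both constraints. Here the two bounds match only up to constant factors in the error and in the number of units.

**Theorem 3** *Let $\lambda_1\ge\dots\ge\lambda_m>0$ and $s>0$.*

(i) *For $3\le n<m$, every learning problem with spectrum $\boldsymbol\lambda$ and $s_K\le s$ satisfies*

$$E_n\le2\,\omega_{n-2}\,\Delta\le4\left(\frac{\gamma_{WD}+\gamma_Ts^2}{n-2}+\frac{s^4}{(n-2)^2}\right)\Delta.$$

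(ii) *If $1\le n\le m/4$ and $s^2\ge\frac4m\sum_j\lambda_j$, then some such problem satisfies $E_n\ge\frac14\,\omega_{2n}\,\Delta>0$.*

*Proof* (i) Let $k=n-2$. By Proposition 1 (iii), the first inequality follows once we show that $\sigma_{k+1}(H,\mathbf c)\le2\omega_k\|\mathbf c\|_1^2$ for every vector $\mathbf c$. Normalize $\|\mathbf c\|_1=1/(2\omega_k)$. Let $D\triangleq\operatorname{diag}(|c_i|)$ and $t_j\triangleq\mathbf u_j^\top D\mathbf u_j$, with $\mathbf u_j$ as in Sect. 6. Then

$$\sum_jt_j=\|\mathbf c\|_1,\qquad\sum_j\lambda_jt_j=\operatorname{tr}(D\mathcal K)\le s^2\|\mathbf c\|_1.$$

Since $h_j\le\eta_j(1+\lambda_j/s^2)$, the numbers $p_j\triangleq\varphi(h_jt_j)\in[0,1]$ satisfy

$$\sum_j\frac{p_j}{\eta_j}\le\sum_j\frac{h_jt_j}{\eta_j}\le2\|\mathbf c\|_1=\sum_{j\le k}\frac1{\eta_j}.$$

As $1/\eta_j$ is positive and nondecreasing, $\sum_jp_j\le k$. The matrix $Y=H^{1/2}DH^{1/2}$ has diagonal entries $h_jt_j$ in the basis $(\mathbf u_j)$. By the concavity of $\varphi$, $\operatorname{tr}\varphi(Y)\le\sum_jp_j\le k$. Proposition 3 (ii) now gives

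$$\sigma_{k+1}(H,\mathbf c)\le\sum_i\frac{c_i^2}{1/h_1+|c_i|}\le\|\mathbf c\|_1=2\omega_k\|\mathbf c\|_1^2.$$

For the second inequality, $\lambda_j\le ms^2/j$ implies $\eta_j\le\gamma_{WD}+\gamma_Ts^2+s^4/j$. The weights $w_j=2j/(k(k+1))$, $j\le k$, sum to one. So $\omega_k\le\sum_jw_j^2\eta_j$ by the Cauchy–Schwarz inequality. It remains to use $\sum_jw_j^2\le2/k$ and $\sum_jw_j^2/j\le2/k^2$.

(ii) Let $m_j\triangleq\max\{1,\lfloor2\lambda_j/s^2\rfloor\}$ and $F\triangleq\sum_j(m_j-1)$. Both $F$ and the number of eigenvalues above $s^2/2$ are at most $2\sum_j\lambda_j/s^2\le m/2$. So the last $F$ eigenvalues are at most $s^2/2$, and they have $m_j=1$.

Partition the spectrum into $m-F\ge2n$ groups, the $j$th consisting of $\lambda_j$ and $m_j-1$ of the last $F$ eigenvalues. Since $\lambda_j\le(m_j+1)s^2/2$, each group has mean at most $s^2$. By the Schur–Horn theorem, each group is the spectrum of a real symmetric matrix with constant diagonal. Let $\mathcal K$ be the direct sum of these matrices. It defines a kernel on $m$ points with $s_K\le s$.

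In the $j$th block, a unit eigenvector for $\lambda_j$ has an entry, of index $i_j$, whose square is at least $1/m_j$. Hence

$$H_{i_ji_j}\ge\gamma_{WD}+\frac{h_j-\gamma_{WD}}{m_j}\ge\frac{\eta_j}2.$$

Set $c_{i_j}=\eta_j^{-1/2}$ for $j\le2n$, set the other entries to zero, and take $\mathbf y=m\mathcal K^{-1}H\mathbf c$. An $n$-sparse vector vanishes on at least $n$ of the first $2n$ blocks. As $H$ is block diagonal, $E_n\ge n/2$. Finally, $0<\Delta\le\|\mathbf c\|_1^2\le2n/\omega_{2n}$. □

## 8 Conclusions

For every Gram spectrum, the worst-case accuracy of $n$-unit solutions to weight-decay, Tikhonov, and mixed learning is described by the allocation problem (10). Table 1 lists the estimates obtained, under the hypotheses of the respective theorems.

**Table 1** Bounds on the worst-case value of $E_n$

| Information given besides the spectrum | Upper bound | Lower bound | Theorem |
|---|---|---|---|
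| $\Delta\le1$ | $\rho_{n-2}$ | $\rho_{n+1}$ | 1 |
| $\lVert\mathbf c\rVert_r\le1$, $0<r<2$ | $\rho^{(r)}_{n-1}$ | $\rho^{(r)}_{n+1}$ | 1 |
| Spectral components of $\mathbf y$ | $V_n$ | $V_{n+1}$ | 2 |
| $\Delta\le1$ and $s_K\le s$ | $2\omega_{n-2}$ | $\omega_{2n}/4$ | 3 |

Several questions remain. We do not know whether the shift of three units in (5) can be reduced, and we do not claim that the factor $L$ in Theorem 1 (ii) is optimal. The lower bounds range over all positive-definite kernels, which is the class for which (2) was stated. For a fixed kernel, such as the Gaussian one, the worst case may be smaller. A version of Theorem 3 that is exact up to a bounded number of units would be a step toward that case.
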